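\documentclass[10pt,letterpaper]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathbb{KL}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathcal{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{\textbf{Sharp Error Bounds for Variational Inference\\ in Exponential Random Graph Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case error of variational inference in dense Exponential Random Graph Models on $n$ nodes. For the naive mean-field approximation, the error is $O(n\log n)$ for every choice of motifs and coefficients, and for arbitrary dyadic covariates. The best previous general bound was $O(n^{3/2})$. The new order is optimal: for a model built on the degree variance, the error is $\frac14 n\log n+O(n)$. For ferromagnetic models, the error is $O(n)$ at every temperature. We also show that every model without covariates is approximated with error $O(n)$ by a Latent Space Model of bounded dimension, and that this order is optimal too. This yields a formula for the mean-field error of every such model, up to $O(n)$, in terms of the information that a graph carries about latent positions.
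\end{abstract}

\section{Introduction}
Exponential Random Graph Models (ERGMs) are a standard way to describe networks whose edges depend on each other \cite{frank1986,chatterjee2013}. They weight each graph by its counts of a few small patterns, such as stars and triangles. The likelihood contains a normalizing constant that sums over all graphs on $n$ nodes, and the usual Markov chains for estimating it can need exponential time \cite{bhamidi2011}. Variational inference replaces this sum by an optimization over a simpler family of distributions \cite{wainwright2008}. The most common family is that of graphs with independent edges. This is the naive mean-field approximation, which has been used to fit ERGMs to data \cite{mele2023}.

The basic question about this approximation is how much it loses. The logarithm of the normalizing constant has order $n^2$, and Chatterjee and Diaconis \cite{chatterjee2013} showed that the loss is $o(n^2)$. Chatterjee and Dembo \cite{chatterjee2016} obtained the first polynomial saving, with a bound of order $n^{9/5}(\log n)^{1/5}$, and remarked that it is probably not optimal. Mele and Zhu \cite{mele2023} extended that bound to a model with covariates. Eldan \cite{eldan2018} controlled the loss by the Gaussian width of the set of gradients of the log-density, and showed that this width is $O(n^{3/2})$ for ERGMs. Augeri \cite{augeri2020,augeri2021} improved the dependence on the width until it was linear. The resulting bound $O(n^{3/2})$ is the best one we know of for general ERGMs, and the true order has remained open.

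In this paper, we show that the true worst-case order is $n\log n$. As in \cite{chatterjee2016,austin2019}, we divide the set of graphs into cells and compare each cell with a product measure. Those works need the gradient to be nearly constant on a cell, which requires many cells. Our cells record only a regular partition of the nodes into a bounded number of parts, together with the approximate number of neighbors that each node has in each part. We then reveal the edges one at a time. This shows that the energy gained from dependence inside a cell is at most the entropy lost to it, plus $O(n)$.

We also explain where the logarithm comes from and how to remove it. A product measure must fix the role of every node, while the ERGM can leave each node a range of roles. Latent Space Models have the same freedom, and we show that they approximate every ERGM without covariates with error $O(n)$. Neither general bound requires a high temperature, a sign condition on the coefficients, or a unique optimizer.

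Our bounds are collected in Table \ref{table:compare}.

\begin{table}[h]
\centering
\caption{Error of the best approximation (MF - mean-field; LS - latent space)}
\label{table:compare}
\begin{tabular}{|c|l|c|c|c|}
\hline
Family & Model & Our Result & Previous Result & Thm. No.\\ \hline
MF & General & $O(n\log n)$ & $O(n^{3/2})$ \cite{eldan2018,augeri2021} & Thm. \ref{thm:upper}\\ \hline
MF & Degree variance & $\frac14 n\log n+O(n)$ & $O(n\log n)$ \cite{eldan2020} & Thm. \ref{thm:lower}\\ \hline
MF & Five trees & $\geq\frac14 n\log n-O(n)$ & -- & Thm. \ref{thm:lower}\\ \hline
MF & Ferromagnetic & $O(n)$, tight & $O(n)$ if subcritical \cite{ganguly2024,fang2025} & Thm. \ref{thm:linear}\\ \hline
MF & Almost every replica symmetric & $O(n)$ & $O(n^{3/2})$ \cite{eldan2018,augeri2021} & Thm. \ref{thm:linear}\\ \hline
LS & General, no covariates & $O(n)$ & $O(n^{3/2})$ \cite{eldan2018,augeri2021} & Thm. \ref{thm:latent}\\ \hline
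LS & Negative two-star & $\Omega(n)$ & -- & Thm. \ref{thm:twostar}\\ \hline
\end{tabular}
\end{table}

\section{Mean-field Approximation}
This section treats approximation by graphs with independent edges. We first give an upper bound for all ERGMs. We then give two models that attain it, and two classes of models for which the error is smaller.

\subsection{General Model}
A \emph{kernel} is a symmetric measurable function $W:\Omega^2\to[0,1]$ on a standard probability space $(\Omega,\rho)$. We regard the space as part of the kernel. The density of a finite simple graph $H$ in $W$ is
\[
t(H,W)=\int\prod_{uv\in E(H)}W(z_u,z_v)\prod_{u\in V(H)}d\rho(z_u).
\]
A symmetric $n\times n$ matrix with entries in $[0,1]$ is a kernel on $\{1,\dots,n\}$ with the uniform measure. We identify a simple graph with its adjacency matrix $A$.

\begin{definition}[Exponential Random Graph Model]
Let $H_1,\dots,H_\ell$ be simple graphs without isolated nodes, called motifs. Let $\beta\in\R^\ell$, and let $\alpha=(\alpha_{ij})_{i<j}$ be real numbers, which represent dyadic covariates. Put
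\[
T(W)=\sum_{m=1}^{\ell}\beta_m\,t(H_m,W),\qquad f(A)=n^2T(A)+\sum_{i<j}\alpha_{ij}A_{ij}.
\]
The ERGM is the distribution $P(A)=e^{f(A)}/Z$ on simple graphs with $n$ nodes, where $Z=\sum_Ae^{f(A)}$.
\end{definition}

We write $\Ent$ for Shannon entropy, with natural logarithms. Every distribution $Q$ on graphs satisfies
\begin{equation}
\KL(Q\Vert P)=\log Z-\F(Q),\qquad\text{where }\F(Q)=\E_Qf+\Ent(Q).
\label{eq:gibbs}
\end{equation}
Thus the divergence is also the error made in using $\F(Q)$ in place of $\log Z$.

\begin{definition}[Mean-field Error]
The mean-field error $\Delta_n$ is the minimum of $\KL(Q\Vert P)$ over all distributions $Q$ under which the entries $A_{ij}$, $i<j$, are independent.
\end{definition}

\begin{theorem}
For any motifs and any $b>0$, there is a constant $C$ such that
\[
\Delta_n\leq C\,n\log n
\]
for all $n\geq2$, all $\beta\in[-b,b]^\ell$ and all $\alpha$.
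\label{thm:upper}
\end{theorem}

The bound is uniform in the parameters, so it controls the whole variational log-likelihood on a bounded range of $\beta$. It also gives a rate in the limit theorem of \cite{chatterjee2013}. Let $h(w)=-w\log w-(1-w)\log(1-w)$, and define
\[
\Phi(W)=T(W)+\frac12\iint h(W)\,d\rho\,d\rho,\qquad \Phi^\ast=\sup_W\Phi(W).
\]

\begin{corollary}
If $\alpha=0$, then $\log Z=n^2\Phi^\ast+\Delta_n+O(n)$. In particular, $\log Z=n^2\Phi^\ast+O(n\log n)$.
\label{cor:rate}
\end{corollary}

All the remaining theorems and corollaries assume $\alpha=0$.

\subsection{Degree Variance Model}
The variance of the degrees is a classical measure of the heterogeneity of a network \cite{snijders1981}. We use it as the only statistic, with the coefficient at which a uniform network is about to become unstable. The resulting log-density is quadratic and essentially of rank $n$, so an $O(n\log n)$ upper bound for this model also follows from \cite{eldan2020}. The new part is the lower bound. One of its motifs is disconnected, so we add a variant whose motifs are all trees.

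Let $S_j$ be the star with $j$ edges, $P_3$ the path with three edges, and $2K_2$ a pair of disjoint edges.

\begin{definition}[Degree Variance Model and Five-tree Model]
The Degree Variance Model is the ERGM with
\[
T(W)=2\,t(S_2,W)-2\,t(2K_2,W).
\]
The Five-tree Model is the ERGM with
\[
T(W)=13\,t(S_1,W)-42\,t(S_2,W)+64\,t(S_3,W)-32\,t(S_4,W)-4\,t(P_3,W).
\]
\end{definition}

\begin{theorem}
In the Degree Variance Model,
\[
\Delta_n=\tfrac14\,n\log n+O(n).
\]
In the Five-tree Model, $\Delta_n\geq\frac14n\log n-O(n)$.
\label{thm:lower}
\end{theorem}

The coefficients of these models do not depend on $n$. Hence the order in Theorem \ref{thm:upper} and Corollary \ref{cor:rate} cannot be improved, even for a fixed model with connected motifs.

\subsection{Ferromagnetic and Replica Symmetric Models}
Most detailed results on ERGMs concern the following two classes.

\begin{definition}[Ferromagnetic and Replica Symmetric Models]
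The vector $\beta$ is ferromagnetic if $\beta_m\geq0$ for every motif with at least two edges. It is replica symmetric if $\Phi^\ast$ is attained by a constant kernel.
\end{definition}

Ferromagnetic vectors are replica symmetric, and so are all sufficiently small vectors \cite{chatterjee2013}. In the subcritical part of the ferromagnetic region, the expected motif densities are known to be within $O(1/n)$ of their limits \cite{ganguly2024,fang2025}. Integrating these estimates in $\beta$ gives $\Delta_n=O(n)$ there. The next theorem also covers low temperatures, critical points, coexisting phases and negative coefficients.

\begin{theorem}
The following bounds hold, with constants that may depend on $\beta$.
\begin{enumerate}
\item[(i)] If $\beta$ is ferromagnetic, then $\Delta_n=O(n)$. If in addition some motif with a positive coefficient has two edges that share a node, then $\Delta_n=\Theta(n)$.
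\item[(ii)] If $H_1$ is a single edge, then $\Delta_n=O(n)$ for Lebesgue-almost every replica symmetric $\beta$.
\end{enumerate}
\label{thm:linear}
\end{theorem}

The proof of Theorem \ref{thm:lower} shows that the Five-tree Model is replica symmetric. So the exceptional set in part (ii) can be nonempty.

\section{Latent Space Approximation}
This section replaces product measures by Latent Space Models. We give an upper bound for all ERGMs, and then a model that attains it.

\subsection{General Model}
Latent Space Models were introduced for social networks in \cite{hoff2002}. Each node has a hidden position, and the edges are independent once the positions are given. Eldan and Gross \cite{eldangross2018} showed that ERGMs are close to mixtures of block models, in the sense of a coupling that changes a small fraction of the pairs. Here we ask for a single model that is close in divergence, at a bounded cost per node.

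\begin{definition}[Latent Space Model]
Let $W$ be a kernel on $(\Omega,\rho)$. Draw $\xi_1,\dots,\xi_n$ independently from $\rho$. Given these, draw the entries $A_{ij}$, $i<j$, as independent Bernoulli variables with means $W(\xi_i,\xi_j)$. We write $L_W$ for the distribution of $A$, and $I_n(W)$ for the mutual information between $(\xi_1,\dots,\xi_n)$ and $A$.
\end{definition}

Let $\sigma(t)=1/(1+e^{-t})$ be the logistic function.

\begin{theorem}
For any motifs and any $b>0$, there are constants $D$, $C$ and $(C_s)_{s\geq0}$ with the following property. For all $n\geq2$ and $\beta\in[-b,b]^\ell$, there are a probability measure $\rho$ on $[-1,1]^D$ and a kernel $W=\sigma(K)$ on $([-1,1]^D,\rho)$ such that
\[
\KL(L_W\Vert P)\leq C\,n.
\]
The function $K$ is smooth, and its partial derivatives of order $s$ are bounded by $C_s$.
\label{thm:latent}
\end{theorem}

This identifies the mean-field error of every model, and not only of the worst one.

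\begin{corollary}
In every ERGM with $\alpha=0$,
\[
\Delta_n=\sup_W\Big\{I_n(W)-n^2\big(\Phi^\ast-\Phi(W)\big)\Big\}+O(n).
\]
\label{cor:formula}
\end{corollary}

So $\Delta_n/n$ is unbounded exactly when some kernels reveal an unbounded amount of information per node, over and above what they lose in $\Phi$. The proof also constrains the limit objects of ERGMs.

\begin{corollary}
Every maximizer of $\Phi$ equals $\sigma(K(\xi(z),\xi(z')))$ almost everywhere, for some measurable map $\xi$ into $[-1,1]^D$ and some smooth $K$. Here $D$ and the bounds on the derivatives of $K$ depend only on the motifs and on $b\geq\max_m|\beta_m|$.
\label{cor:dimension}
\end{corollary}

\subsection{Two-star Model}
The Two-star Model is among the simplest ERGMs with dependent edges \cite{park2004}. A negative coefficient discourages edges that share a node. In a Latent Space Model such edges are never negatively correlated, and this forces a linear error.

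\begin{definition}[Negative Two-star Model]
The Negative Two-star Model is the ERGM with $T(W)=\beta_1t(S_1,W)+\beta_2t(S_2,W)$ and $\beta_2<0$.
\end{definition}

\begin{theorem}
In the Negative Two-star Model, there is a constant $c>0$ such that $\KL(L_W\Vert P)\geq c\,n$ for all large $n$ and all kernels $W$.
\label{thm:twostar}
\end{theorem}

\section{Concluding Remarks}
Several questions remain. Our constants come from the weak regularity lemma and grow very quickly with $b$. The bounds of \cite{chatterjee2016,eldan2018,augeri2021} are polynomial in $b$, so they remain preferable when the coefficients grow like a power of $n$. Theorem \ref{thm:latent} shows that a good Latent Space Model exists, but it does not give an efficient way to find one. Finally, the optimizers found in related constrained problems are block models \cite{kenyon2017}. Corollary \ref{cor:dimension} shows that maximizers of $\Phi$ are finite-dimensional, and we do not know whether they must have finitely many blocks.

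\newpage
\appendix
\section{Mean-field Approximation}

\subsection{Notation and Basic Tools}
Unless we say otherwise, the constants $C$, $c$ and those in $O(\cdot)$ depend only on the motifs and on $b$. They may change from line to line. We write $|\cdot|$ for the Euclidean norm. Integrals and norms on $\Omega$ are taken with respect to the probability measure $\rho$, and $\Vert\cdot\Vert_\op$ is the operator norm on $L^2(\rho)$. For an $n\times n$ matrix, $\Vert\cdot\Vert_2$ is therefore the Frobenius norm divided by $n$, and $\Vert\cdot\Vert_\op$ is the spectral norm divided by $n$.

Given a finite partition of $\Omega$, we write $\bar M$ for the function obtained by averaging $M$ over each product of two parts. Parts may be empty. We use the weak regularity lemma in the following form. It was applied to the mean-field error of Ising models in \cite{jain2018}.

\begin{lemma}[\cite{frieze1999}]
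For every $\delta>0$ there is an integer $k(\delta)$ such that every kernel $M$ has a partition into $k(\delta)$ parts with $\Vert M-\bar M\Vert_\op\leq\delta$.
\label{lem:reg}
\end{lemma}

The lemma is usually stated for the cut norm $\Vert\cdot\Vert_\square$. The form above follows because $\Vert N\Vert_\op^4\leq t(C_4,N)\leq4\Vert N\Vert_\square$ for symmetric $N$ with $|N|\leq1$, where $C_4$ is the cycle of length four.

\begin{lemma}
Consider a finite product of bounded factors, each a function of one or two of the variables $z_1,z_2,\ldots\in\Omega$. Suppose that one factor is $N(z_1,z_2)$, and that no other factor involves both $z_1$ and $z_2$. Mark one or two of the other factors, in such a way that neither $z_1$ nor $z_2$ occurs in two marked factors. If all remaining factors are bounded by $1$ in absolute value, then the integral of the product is at most
\[
\Vert N\Vert_\op\prod_{G\text{ marked}}\Vert G\Vert_2
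\]
in absolute value.
\label{lem:product}
\end{lemma}

\begin{proof}
Fix all variables except $z_1$ and $z_2$. The product takes the form $\chi\,N(z_1,z_2)\psi_1(z_1)\psi_2(z_2)$, where $\chi$ is constant and each $\psi_i$ contains at most one marked factor. For a marked factor $G$, put $G^\circ=(\iint G^2\,d\rho(z_1)d\rho(z_2))^{1/2}$, which is a function of the fixed variables. The integral over $z_1,z_2$ is at most
\[
|\chi|\,\Vert N\Vert_\op\Vert\psi_1\Vert_2\Vert\psi_2\Vert_2\leq\Vert N\Vert_\op\prod_{G\text{ marked}}G^\circ .
\]
Now integrate over the other variables, and use the Cauchy--Schwarz inequality and $\Vert G^\circ\Vert_2=\Vert G\Vert_2$.
\end{proof}

\begin{lemma}
Let $x$ take finitely many values in $n^{-1/2}\mathbb{Z}^k$, and let $\hat x\in\R^k$ be a function of a random variable $Y$. Then $\Ent(x\mid Y)\leq n\,\E|x-\hat x|^2+k\log3$.
\label{lem:entropy}
\end{lemma}

\begin{proof}
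Given $Y$, bound the entropy by the cross-entropy with the distribution on $n^{-1/2}\mathbb{Z}^k$ proportional to $e^{-n|x-\hat x|^2}$. Its normalizing constant is at most $(1+\sqrt\pi)^k\leq3^k$.
\end{proof}

Let $M$ be a symmetric matrix with zero diagonal and entries in $[0,1]$, and let $Q_M$ be the product measure with mean $M$. Only a fraction $O(1/n)$ of the maps from a motif to $\{1,\dots,n\}$ fail to be injective. Therefore
\begin{equation}
\F(Q_M)=n^2\Phi(M)+\sum_{i<j}\alpha_{ij}M_{ij}+O(n).
\label{eq:product}
\end{equation}

\subsection{Proof of Theorem \ref{thm:upper}}
We describe a partition of the nodes into $k$ parts by vectors $p_1,\dots,p_n$, where $p_i$ is the standard basis vector of $\R^k$ that indicates the part of node $i$. The \emph{block degree} of node $i$ in a matrix $M$ is
\[
d_M(i)=\frac1n\sum_{j=1}^nM_{ij}\,p_j\in\R^k.
\]
The following lemma is the main step. Its sequential treatment of the entropy goes back to Marton \cite{marton1986}.

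\begin{lemma}
There are constants $\delta>0$ and $C$ with the following property. Fix a partition into any number $k$ of parts. Let $\mu$ be a distribution on graphs such that, almost surely,
\begin{enumerate}
\item[(i)] $\Vert A-\bar A\Vert_\op\leq\delta$, and
\item[(ii)] each coordinate of each $d_A(i)$ lies in a nonrandom interval of length $n^{-1/2}$.
\end{enumerate}
Then the mean matrix $M=\E_\mu A$ satisfies
\[
n^2\,\E_\mu T(A)+\Ent(\mu)\leq n^2\Phi(M)+Ck^2n.
\]
\label{lem:cell}
\end{lemma}

\begin{proof}
Order the pairs of nodes lexicographically. Let $Y_e$ be the conditional mean of $A_e$ given the entries of all earlier pairs. Define
\[
V=Y-M,\qquad B=A-Y,\qquad X=A-M=V+B.
\]
These matrices are symmetric, with zero diagonal and entries in $[-1,1]$. Block averaging is linear, so (i) and the convexity of the norm give
\begin{equation}
\Vert M-\bar M\Vert_\op\leq\delta,\qquad\Vert V-\bar X\Vert_\op\leq\Vert X-\bar X\Vert_\op+\Vert B\Vert_\op\leq2\delta+\Vert B\Vert_\op.
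\label{eq:close}
\end{equation}
By (ii), every coordinate of every $d_X(i)$ is at most $n^{-1/2}$ in absolute value.

\emph{Step 1: the entropy.} The function $h(w)+2w^2$ is concave, and $\E Y_e=M_e$. The chain rule and Jensen's inequality give
\begin{equation}
\Ent(\mu)=\sum_e\E h(Y_e)\leq\sum_e\big(h(M_e)-2\E V_e^2\big)=\frac{n^2}{2}\iint h(M)-n^2\,\E\Vert V\Vert_2^2.
\label{eq:deficit}
\end{equation}

\emph{Step 2: the matrix $B$.} The entries $B_e$ are martingale differences. For a Euclidean unit vector $\theta\in\R^n$, we have $\theta^\top B\theta=\sum_{i<j}2\theta_i\theta_jB_{ij}$ and $\sum_{i<j}4\theta_i^2\theta_j^2\leq2$. By Azuma's inequality, $|\theta^\top B\theta|$ exceeds $s$ with probability at most $2e^{-s^2/4}$. The unit sphere has a $1/4$-net of size at most $9^n$, and the spectral norm of $B$ is at most twice the maximum of $|\theta^\top B\theta|$ over the net. Hence the squared spectral norm has mean $O(n)$, that is,
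\begin{equation}
\E\Vert B\Vert_\op^2\leq C/n.
\label{eq:noise}
\end{equation}

\emph{Step 3: the motif densities.} Fix a motif $H$, and substitute $A=M+V+B$ on every edge in $t(H,A)$. This gives $3^{|E(H)|}$ terms, in each of which every edge of $H$ carries one of the three matrices. The term that uses only $M$ is $t(H,M)$. The other terms are of four kinds.

(a) \emph{The term contains $B$ but not $V$.} Consider an injective map of $V(H)$ into the nodes. The corresponding product has mean zero, as we see by conditioning on everything before the last pair that carries $B$. So the term has mean $O(1/n)$.

(b) \emph{The term contains $V$ once and does not contain $B$.} It has mean zero, since $\E V=0$.

(c) \emph{The term contains both $V$ and $B$.} By Lemma \ref{lem:product}, its absolute value is at most $\Vert B\Vert_\op\Vert V\Vert_2$.

(d) \emph{The term contains $V$ at least twice and does not contain $B$.} Choose two edges $g\neq g'$ that carry $V$, and a node $u\in g'\setminus g$. Call an edge of $H$ \emph{free} if it differs from $g$ and $g'$ and contains no node of $g\cap g'$. On the free edges, one at a time, replace $M$ by $\bar M$ and $V$ by $\bar X$. Lemma \ref{lem:product} applies to each change, with the factors on $g$ and $g'$ marked. By \eqref{eq:close} and $\Vert V\Vert_2\leq1$, each change is at most
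\[
(2\delta+\Vert B\Vert_\op)\Vert V\Vert_2^2\leq2\delta\Vert V\Vert_2^2+\Vert B\Vert_\op\Vert V\Vert_2.
\]
In the term that remains, write $V=X-B$ on the edge $g'$. The part with $B$ is at most $\Vert B\Vert_\op\Vert V\Vert_2$, as in (c).

For the part with $X$, note that every edge at $u$ other than $g'$ is free, because $H$ is simple and $u\notin g$. All these edges now carry matrices that are constant on blocks. Fix the images of the nodes other than $u$, and let $i$ be the image of the other end of $g'$. The average over the image of $u$ of the factors at $u$ is then $\langle d_X(i),\theta\rangle$ for some $\theta\in[-1,1]^k$. This is at most $kn^{-1/2}$ in absolute value. The factor $V$ on $g$ is still present, so the part with $X$ is at most $kn^{-1/2}\Vert V\Vert_2$.

\emph{Step 4: the choice of $\delta$.} Summing over the terms and the motifs gives
\[
\E T(A)-T(M)\leq C_0\Big(\delta\,\E\Vert V\Vert_2^2+\E\big[(\Vert B\Vert_\op+kn^{-1/2})\Vert V\Vert_2\big]+\frac1n\Big),
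\]
where $C_0$ depends neither on $\delta$ nor on $k$. Take $\delta=1/(2C_0)$. We apply $C_0y\Vert V\Vert_2\leq\frac12\Vert V\Vert_2^2+\frac12C_0^2y^2$ with $y=\Vert B\Vert_\op+kn^{-1/2}$, and then \eqref{eq:noise}. This yields
\[
\E T(A)-T(M)\leq\E\Vert V\Vert_2^2+Ck^2/n.
\]
Multiply by $n^2$ and add \eqref{eq:deficit}. The terms in $V$ cancel, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $\delta$ from Lemma \ref{lem:cell} and $k=k(\delta)$ from Lemma \ref{lem:reg}. These values stay fixed for the rest of the paper. For each graph $A$, choose a partition $(p_i)$ into $k$ parts with $\Vert A-\bar A\Vert_\op\leq\delta$. Let $x_i$ be $d_A(i)$ with each coordinate rounded down to a multiple of $n^{-1/2}$. The \emph{cell} with label $\gamma=(p_i,x_i)_{i\leq n}$ is the set of graphs that receive this label. There are at most $k^n(\sqrt n+1)^{kn}$ nonempty cells.

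Let $Z_\gamma$ be the sum of $e^{f(A)}$ over a nonempty cell. Let $\mu_\gamma$ be $P$ conditioned on that cell, and let $M$ be its mean matrix. Since $\KL(\mu_\gamma\Vert P)=\log(Z/Z_\gamma)$, we have $\log Z_\gamma=\F(\mu_\gamma)$ by \eqref{eq:gibbs}. Lemma \ref{lem:cell} applies to $\mu_\gamma$ and gives
\begin{equation}
\log Z_\gamma\leq n^2\Phi(M)+\sum_{i<j}\alpha_{ij}M_{ij}+Cn.
\label{eq:cell}
\end{equation}
By \eqref{eq:product}, the right side is at most $\F(Q_M)+Cn\leq\log Z-\Delta_n+Cn$. Summing $Z_\gamma$ over the cells gives $\Delta_n\leq\frac k2\,n\log n+Cn$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:rate}}
From now on $\alpha=0$. The corollary follows from Theorem \ref{thm:upper} and the first identity of the next lemma.

\begin{lemma}
We have $\log Z=n^2\Phi^\ast+\Delta_n+O(n)$. Moreover, uniformly over all kernels $W$,
\begin{align}
\KL(L_W\Vert P)&=\log Z-n^2\Phi(W)-I_n(W)+O(n)\label{eq:latentKL}\\
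&=\Delta_n+n^2\big(\Phi^\ast-\Phi(W)\big)-I_n(W)+O(n).\label{eq:latentKL2}
\end{align}
\label{lem:identities}
\end{lemma}

\begin{proof}
Under $L_W$ we have $\E\,t(H,A)=t(H,W)+O(1/n)$ and $\Ent(A\mid\xi_1,\dots,\xi_n)=\binom n2\iint h(W)$. Hence
\[
\E f(A)+\Ent(A\mid\xi_1,\dots,\xi_n)=n^2\Phi(W)+O(n).
\]
Adding $I_n(W)$ to both sides and using \eqref{eq:gibbs} gives \eqref{eq:latentKL}. The left side above is an average of values of $\F$ at product measures, so $\log Z-\Delta_n\geq n^2\Phi^\ast-O(n)$. The reverse inequality follows from \eqref{eq:product}. This proves the first identity, and \eqref{eq:latentKL2} follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
\emph{Step 1: the constant kernel $1/2$ is optimal.} For a kernel $W$, put $U=2W-1$ and
\[
d(z)=\int U(z,z')\,d\rho(z'),\qquad m=\int d,\qquad g=d-m,\qquad U_0(z,z')=U(z,z')-m-g(z)-g(z').
\]
Every row of $U_0$ has mean zero, so $\Vert U\Vert_2^2=m^2+2\Vert g\Vert_2^2+\Vert U_0\Vert_2^2$. The series $h(\frac{1+u}2)=\log2-\sum_{j\geq1}\frac{u^{2j}}{2j(2j-1)}$ shows that
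\begin{equation}
\log2-\frac{u^2}2-u^4\leq h\Big(\frac{1+u}2\Big)\leq\log2-\frac{u^2}2\qquad\text{for }|u|\leq1.
\label{eq:hseries}
\end{equation}
In the Degree Variance Model we have $T(W)=\frac12\Vert g\Vert_2^2$. Therefore
\begin{equation}
\Phi(W)-\tfrac12\log2\leq\tfrac12\Vert g\Vert_2^2-\tfrac14\Vert U\Vert_2^2=-\tfrac14\big(m^2+\Vert U_0\Vert_2^2\big),
\label{eq:dv}
\end{equation}
and $\Phi^\ast=\frac12\log2$.

In the Five-tree Model, substituting $d(z)=2\int W(z,z')\,d\rho(z')-1$ and expanding shows that
\[
T(W)-\frac32=\frac12\int d^2-\iint W(z,z')d(z)d(z')-2\int d^4=\frac12\Vert g\Vert_2^2-\frac12\langle d,Ud\rangle-2\int d^4.
\]
Here $\langle d,Ud\rangle=m^3+2m\Vert g\Vert_2^2+\langle d,U_0d\rangle$ and $\Vert d\Vert_2^2=m^2+\Vert g\Vert_2^2$. It follows that
\[
\tfrac12|\langle d,Ud\rangle|\leq\big(|m|+\tfrac12\Vert U_0\Vert_2\big)\Vert d\Vert_2^2\leq\tfrac14\big(m^2+\Vert U_0\Vert_2^2\big)+\tfrac54\Vert d\Vert_2^4.
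\]
Since $\Vert d\Vert_2^4\leq\int d^4$, the calculation in \eqref{eq:dv} gives $\Phi^\ast=\frac32+\frac12\log2$.

\emph{Step 2: the lower bounds.} Let $\rho$ be uniform on the points $jn^{-1/2}$ with $j\in\mathbb{Z}$ and $|j|\leq n^{1/4}/2$. Let $W(\xi,\xi')=(1+\xi+\xi')/2$. Then $m=0$, $U_0=0$, $d(\xi)=\xi$ and $|U|\leq n^{-1/4}$. By \eqref{eq:hseries}, in both models $\Phi(W)\geq\Phi^\ast-C/n$.

Given $\xi_i$, the signs $2A_{ij}-1$, $j\neq i$, are independent with mean $\xi_i$. Their average estimates $\xi_i$ with mean squared error at most $1/(n-1)$. Lemma \ref{lem:entropy} gives $\Ent(\xi_i\mid A)\leq2+\log3$, and so
\[
I_n(W)\geq\sum_i\big(\Ent(\xi_i)-\Ent(\xi_i\mid A)\big)\geq\tfrac14n\log n-Cn.
\]
The divergence in \eqref{eq:latentKL2} is nonnegative. Hence $\Delta_n\geq\frac14n\log n-Cn$ in both models.

\emph{Step 3: the upper bound for the Degree Variance Model.} We use a Gaussian integral, as in \cite{park2004}. Let $n\geq3$ and $y_i=n^{-1}\sum_{j\neq i}(2A_{ij}-1)$. Then $f(A)=\frac n2\sum_i(y_i-n^{-1}\sum_jy_j)^2$. If $w$ is a standard Gaussian vector on the hyperplane $\mathcal{H}=\{w\in\R^n:\sum_iw_i=0\}$, then $e^{f(A)}=\E\exp(\sqrt n\langle w,y\rangle)$. Summing over $A$ gives
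\[
Z=2^{\binom n2}\,\E\prod_{i<j}\cosh\frac{w_i+w_j}{\sqrt n}.
\]
Put $\omega(t)=t^2/2-\log\cosh t$. This function is even and convex, and $\omega(t)\geq c\min(t^2,t^4)$. On $\mathcal{H}$ we have $\sum_{i<j}(w_i+w_j)^2=(n-2)|w|^2$. The Gaussian density therefore cancels the quadratic terms, and
\[
Z\leq2^{\binom n2}\int_{\mathcal{H}}\exp\Big(-\sum_{i<j}\omega\Big(\frac{w_i+w_j}{\sqrt n}\Big)\Big)dw.
\]
The average of $w_i+w_j$ over $j\neq i$ is $\frac{n-2}{n-1}w_i$. By Jensen's inequality, the sum in the exponent is at least $\frac{n-1}2\sum_{i<n}\omega(w_i/(2\sqrt n))$. Parametrize $\mathcal{H}$ by the first $n-1$ coordinates, which has Jacobian $\sqrt n$. We obtain
\[
Z\leq2^{\binom n2}\sqrt n\Big(\int_\R e^{-c\min(t^2,\,t^4/n)}dt\Big)^{n-1}\leq2^{\binom n2}\sqrt n\,(Cn^{1/4})^{n-1}.
\]
By Lemma \ref{lem:identities}, $\Delta_n\leq\frac14n\log n+Cn$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:linear}}
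We need two lemmas. The first replaces the mean matrix of a cell by the solution of a fixed-point equation.

For a kernel $M$, write $M_i=M(i,\cdot)$ for its row at $i\in\Omega$. For functions $r,r'$ on $\Omega$, define
\[
\Gamma_M(r,r')=\sum_{m=1}^\ell\beta_m\sum_{(u,v)}\int\prod_{w\sim u,\,w\neq v}r(z_w)\prod_{w\sim v,\,w\neq u}r'(z_w)\prod_{ww'\in E(H_m-u-v)}M(z_w,z_{w'}).
\]
The inner sum runs over the ordered pairs of adjacent nodes of $H_m$, and the integral is over the variables $z_w$ with $w\notin\{u,v\}$. We have $\Gamma_M(r,r')=\Gamma_M(r',r)$. The derivative of $T$ at $M$ in a symmetric direction $N$ is $\frac12\iint N(i,j)\Gamma_M(M_i,M_j)$.

\begin{lemma}
For a nonempty cell $\gamma=(p_i,x_i)_{i\leq n}$, put $R_\gamma(M)=\frac1n\sum_i|x_i-d_M(i)|^2$. There is a symmetric matrix $M=M^\gamma$ such that
\begin{equation}
\log Z_\gamma\leq n^2\big(\Phi(M)-R_\gamma(M)\big)+Cn
\label{eq:penalized}
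\end{equation}
and, with $a_i=x_i-d_M(i)\in[-1,1]^k$,
\begin{equation}
M(i,j)=\sigma\big(\Gamma_M(M_i,M_j)+2\langle a_i,p_j\rangle+2\langle a_j,p_i\rangle\big)\qquad\text{for all }i,j.
\label{eq:EL}
\end{equation}
In particular, the entries of $M^\gamma$ lie in $[\eta,1-\eta]$ for a constant $\eta>0$.
\label{lem:penalized}
\end{lemma}

\begin{proof}
Let $M^\gamma$ maximize $\Phi-R_\gamma$ over all symmetric matrices with entries in $[0,1]$, with no restriction on the diagonal. The mean matrix of the cell has $R_\gamma\leq k/n$, so \eqref{eq:cell} implies \eqref{eq:penalized}. Since $h$ has infinite slope at $0$ and $1$, all entries of the maximizer lie in $(0,1)$. The derivative of $\Phi-R_\gamma$ in a symmetric direction $N$ is
\[
\frac12\iint N(i,j)\Big(\Gamma_M(M_i,M_j)-\log\frac{M(i,j)}{1-M(i,j)}+2\langle a_i,p_j\rangle+2\langle a_j,p_i\rangle\Big).
\]
It vanishes for every such $N$, which gives \eqref{eq:EL}. The argument of $\sigma$ there is bounded by a constant.
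\end{proof}

The second lemma gives linear lower bounds. Let $\hat f(M)=\E_{Q_M}f$, which is a multilinear polynomial in the entries $M_e$. Call two pairs of nodes \emph{adjacent} if they share exactly one node.

\begin{lemma}
Let $Q_M$ attain the minimum in the definition of $\Delta_n$. Then $M_e\in[\eta,1-\eta]$ for all pairs $e$, for a constant $\eta>0$. If $n\geq3$ and $|\partial_e\partial_g\hat f(M)|\geq c_0/n$ for all adjacent pairs $e,g$, then $\Delta_n\geq c\,c_0^2\,n$.
\label{lem:hessian}
\end{lemma}

\begin{proof}
A fraction $O(n^{-j})$ of the maps from a motif to the nodes have $j$ given nodes in their image. Hence, everywhere on the cube, $\partial_e\hat f$ is $O(1)$, and $\partial_e\partial_g\hat f$ is $O(n^{-1})$ for adjacent pairs and $O(n^{-2})$ for disjoint pairs. So the Hessian of $\hat f$ has bounded absolute row sums. The optimal $M$ satisfies $M_e=\sigma(\partial_e\hat f(M))$, which proves the first claim.

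Let $J$ be the Hessian at $M$. By considering a uniformly random split, we can divide the pairs into sets $E_1$ and $E_2$ such that
\[
S=\sum_{e\in E_2}\sum_{g\in E_1}J_{eg}^2\geq\frac{n(n-1)(n-2)}{4}\cdot\frac{c_0^2}{n^2}.
\]
Define a distribution $Q$ in two stages. First draw $A_g$ for $g\in E_1$ independently with means $M_g$, and put $X_g=A_g-M_g$. Then draw $A_e$ for $e\in E_2$ independently with means $M_e+V_e$, where $V_e=\tau\sum_{g\in E_1}J_{eg}X_g$. We take the constant $\tau>0$ small enough that $|V_e|\leq\eta/2$, and we extend $X$ and $V$ by zero.

We have $\E V_e=0$ and $\sum_e\E V_e^2\leq\tau^2S$. Taylor's theorem gives
\begin{align*}
\Ent(Q)&\geq\Ent(Q_M)-C\tau^2S,\\
\E_Qf=\E\hat f(M+X+V)&\geq\E\hat f(M+X)+\sum_{e\in E_2}\E\big[V_e\,\partial_e\hat f(M+X)\big]-C\tau^2S.
\end{align*}
By multilinearity, $\E\hat f(M+X)=\hat f(M)$ and $\E[X_g\,\partial_e\hat f(M+X)]=M_g(1-M_g)J_{eg}$. Therefore
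\[
\Delta_n\geq\F(Q)-\F(Q_M)\geq\big(\tau\eta(1-\eta)-C\tau^2\big)S.
\]
A small constant $\tau$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
In this proof the constants may depend on $\beta$. Write $\Var(W)=\iint W^2-(\iint W)^2$. Consider the following condition: for every $\eta>0$ there is $c\in(0,1]$ such that
\begin{equation}
\Phi(W)\leq\Phi^\ast-c\Var(W)\qquad\text{for all kernels with values in }[\eta,1-\eta].
\label{eq:growth}
\end{equation}

\emph{Step 1: condition \eqref{eq:growth} implies $\Delta_n=O(n)$.} Fix a nonempty cell. Let $M=M^\gamma$, $q=\iint M$ and $\bar p=n^{-1}\sum_ip_i$. By the Cauchy--Schwarz inequality, $n^{-1}\sum_i|d_M(i)-q\bar p|^2\leq\Var(M)$. Together with \eqref{eq:penalized} and \eqref{eq:growth}, this gives
\[
\log Z_\gamma\leq n^2\Phi^\ast-\frac{cn}2\sum_i|x_i-q\bar p|^2+Cn.
\]
Rounding $q$ down to a multiple of $1/n$ changes the right side by $O(n)$. There are $k^n$ partitions and $n+1$ rounded values of $q$. For each choice of these, the sum of $\exp(-\frac{cn}2|x_i-q\bar p|^2)$ over $x_i\in n^{-1/2}\mathbb{Z}^k$ is bounded by a constant. Hence $\log Z\leq n^2\Phi^\ast+Cn$, and Lemma \ref{lem:identities} gives $\Delta_n=O(n)$.

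\emph{Step 2: ferromagnetic models.} We may assume that some motif with at least two edges has a positive coefficient, since otherwise $P$ is a product measure. For $s\geq2$ and $w_1,\dots,w_s\in[\eta,1]$, apply the inequality of arithmetic and geometric means to the numbers $(w_1w_2)^{s/2},(w_1w_2)^{s/2},w_3^s,\dots,w_s^s$. It gives
\[
\prod_jw_j\leq\frac1s\sum_jw_j^s-\frac1s\big(w_1^{s/2}-w_2^{s/2}\big)^2\leq\frac1s\sum_jw_j^s-\frac{\eta^{s-2}}s(w_1-w_2)^2.
\]
We use this for the values of $W$ on the $s$ edges of a motif $H$. The values on two disjoint edges are independent. The values on two adjacent edges have covariance equal to the variance of the row means of $W$. This is at most $\frac12\Var(W)$, by the orthogonal decomposition in Step 1 of the proof of Theorem \ref{thm:lower}. In both cases $(w_1-w_2)^2$ has mean at least $\Var(W)$. Thus
\[
t(H,W)\leq\iint W^s-\frac{\eta^{s-2}}s\Var(W).
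\]
Let $\varphi(q)\leq\Phi^\ast$ be the value of $\Phi$ at the constant kernel $q$. Summing over the motifs gives $\Phi(W)\leq\iint\varphi(W)-c\Var(W)$, which proves \eqref{eq:growth}.

For the lower bound, let $M$ be as in Lemma \ref{lem:hessian}. Every motif makes a nonnegative contribution to $\partial_e\partial_g\hat f(M)$. If $e$ and $g$ are adjacent, then a motif with a positive coefficient and two adjacent edges contributes at least $c/n$ for large $n$, because $M_{e'}\geq\eta$ for all pairs $e'$. Lemma \ref{lem:hessian} gives $\Delta_n\geq cn$.

\emph{Step 3: replica symmetric models.} We may assume $\ell\geq2$. Write $\beta'=(\beta_2,\dots,\beta_\ell)$ and $s_m=|E(H_m)|$. A constant maximizer $q$ lies in $(0,1)$ and satisfies $\varphi'(q)=0$, that is,
\begin{equation}
\beta_1=\frac12\log\frac q{1-q}-\sum_{m\geq2}\beta_ms_mq^{s_m-1}.
\label{eq:beta1}
\end{equation}
Let $\mathrm{kl}(w\Vert q)$ be the divergence between Bernoulli distributions. Whenever \eqref{eq:beta1} holds,
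\[
\Phi(W)-\varphi(q)=\sum_{m\geq2}\beta_m\Big(t(H_m,W)-q^{s_m}-s_mq^{s_m-1}\iint(W-q)\Big)-\frac12\iint\mathrm{kl}(W\Vert q).
\]
Let $\mathcal{S}_q$ be the set of $\beta'$ for which the right side is nonpositive for all $W$. This set is convex and contains $0$. Moreover, $\{(q,\beta'):\beta'\in\mathcal{S}_q\}$ is closed in $(0,1)\times\R^{\ell-1}$.

Suppose that $\lambda\beta'\in\mathcal{S}_q$ for some rational $\lambda>1$. Pinsker's inequality then gives
\[
\Phi(W)-\varphi(q)\leq-\frac{1-1/\lambda}2\iint\mathrm{kl}(W\Vert q)\leq-(1-1/\lambda)\Var(W),
\]
so \eqref{eq:growth} holds. The remaining pairs $(q,\beta')$ with $\beta'\in\mathcal{S}_q$ form a Borel set. For each $q$, its section lies in the boundary of the convex set $\mathcal{S}_q$, which has measure zero. By Fubini's theorem the whole set has measure zero. So does its image under the smooth map $(q,\beta')\mapsto(\beta_1,\beta')$ defined by \eqref{eq:beta1}.
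\end{proof}

\section{Latent Space Approximation}

\subsection{Proof of Theorem \ref{thm:latent}}
We first show that every solution of \eqref{eq:EL} is a smooth function of a bounded number of coordinates per node. The argument is a Lyapunov--Schmidt reduction, in which the regularity lemma supplies the finite-dimensional part.

\begin{lemma}
There is an integer $k'$, depending only on the motifs and on $b$, with the following property. Let $M$ be a kernel on $(\Omega,\rho)$. Let $i\mapsto p_i$ and $i\mapsto a_i$ be measurable maps into $[-1,1]^k$ such that \eqref{eq:EL} holds almost everywhere. Then there are a measurable map $i\mapsto y_i\in[0,1]^{k'}$ and a smooth symmetric function $K$ on $([-1,1]^{2k+k'})^2$ such that, almost everywhere,
\[
M(i,j)=\sigma\big(K((p_i,a_i,y_i),(p_j,a_j,y_j))\big).
\]
The derivatives of $K$ of each order $s\geq0$ are bounded by a constant that depends only on $s$, the motifs and $b$.
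\label{lem:smooth}
\end{lemma}

\begin{proof}
Let $\delta'>0$ be a constant chosen below, and put $k'=k(\delta')$. Take a partition of $\Omega$ into $k'$ parts with $\Vert M-\bar M\Vert_\op\leq\delta'$. Let $\Pi$ be the orthogonal projection of $L^2(\rho)$ onto the functions that are constant on each part. For $y\in\R^{k'}$, let $\tilde y$ be the function that takes the value $y_s$ on part $s$. For $\zeta=(p,a,y)\in\R^{2k+k'}$ and $r\in L^2(\rho)$, define
\[
\Theta(\zeta,r)(j)=\sigma\big(\Gamma_M(\tilde y+r-\Pi r,\,M_j)+2\langle a,p_j\rangle+2\langle a_j,p\rangle\big).
\]
In each term of $\Gamma_M(r,M_j)$, the copies of $r$ are evaluated at distinct variables, and all other factors are bounded by $1$. So $r\mapsto(j\mapsto\Gamma_M(r,M_j))$ is a sum of bounded multilinear maps from $L^2$ to $L^\infty$. It follows that $\Theta$ is a smooth map from $\R^{2k+k'}\times L^2$ to $L^\infty$. On bounded sets, its derivatives have bounds that do not depend on $M$ or $\Omega$.

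Let $\mathcal{R}=\{r\in L^2:0\leq r\leq1\}$. This set is closed and convex, and it contains the range of $\Theta$. Fix $\zeta\in[-2,2]^{2k+k'}$ and $r\in\mathcal{R}$, so that $|\tilde y+r-\Pi r|\leq3$. We bound the partial derivative $\partial_r\Theta$ as an operator on $L^2$.

Take $\psi,\chi\in L^2$. The pairing $\langle\chi,\partial_r\Theta\,\psi\rangle$ is a sum of a bounded number of integrals with bounded coefficients. There is one integral for each motif $H$, each ordered edge $(u,v)$ of $H$, and each neighbor $w\neq v$ of $u$. Its factors are:
\begin{itemize}
\item a function of $z_v$ bounded by $|\chi(z_v)|$, which includes the factor $\sigma'$;
\item the function $(\psi-\Pi\psi)(z_w)$;
\item a function of $z_{w'}$ bounded by $3$, for each neighbor $w'\notin\{v,w\}$ of $u$;
\item the kernel $M$ on every edge of $H-u$.
\end{itemize}
Mark the first two factors, which involve different variables. Replace $M$ by $\bar M$ on the edges of $H-u$, one at a time. By Lemma \ref{lem:product}, each change is at most $C\delta'\Vert\chi\Vert_2\Vert\psi\Vert_2$, where $C$ does not depend on $\delta'$ or $k'$. After all the changes, $z_w$ occurs only in $\psi-\Pi\psi$ and in copies of $\bar M$. Since $\psi-\Pi\psi$ has integral zero on every part, the remaining integral vanishes.

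We can therefore choose $\delta'$ so that $\partial_r\Theta$ has norm at most $1/2$ on $\mathcal{R}$. Then $\Theta(\zeta,\cdot)$ is a contraction of $\mathcal{R}$, and it has a unique fixed point $r_\zeta$. The inverse of $\mathrm{Id}-\partial_r\Theta$ has norm at most $2$ there. By the implicit function theorem, $\zeta\mapsto r_\zeta$ is smooth as a map into $L^2$. Differentiating $r_\zeta=\Theta(\zeta,r_\zeta)$ repeatedly bounds each of its derivatives by a constant. The same equation then shows that the map is smooth into $L^\infty$, again with bounded derivatives.

Let $y_i$ list the averages of $M_i$ over the parts, with the value $0$ on parts of measure zero. By \eqref{eq:EL}, for almost every $i$ the row $M_i$ is a fixed point of $\Theta((p_i,a_i,y_i),\cdot)$. Hence $M_i=r_{(p_i,a_i,y_i)}$, and the lemma holds with
\[
K(\zeta,\zeta')=\Gamma_M(r_\zeta,r_{\zeta'})+2\langle a,p'\rangle+2\langle a',p\rangle.\qedhere
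\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:latent}]
\emph{Step 1: latent positions for each cell.} Let $D=3k+k'$ and $\Xi=[-1,1]^D$, and write points of $\Xi$ as $\xi=(p,a,y,x)$. For a nonempty cell $\gamma=(p_i,x_i)_{i\leq n}$, apply Lemma \ref{lem:smooth} to the matrix $M^\gamma$ of Lemma \ref{lem:penalized}. Let $\rho^\gamma$ be the empirical measure of the points $(p_i,a_i,y_i,x_i)$. Let $K^\gamma$ be the resulting function, viewed as a function on $\Xi^2$ that ignores the coordinates $x$.

For a probability measure $\rho$ on $\Xi$ and the kernel $W=\sigma(K)$ on $(\Xi,\rho)$, define
\[
R(\rho,K)=\int\Big|x-\int W(\xi,\xi')\,p'\,d\rho(\xi')\Big|^2d\rho(\xi),\qquad\Psi(\rho,K)=\Phi(W)-R(\rho,K).
\]
Inequality \eqref{eq:penalized} becomes
\begin{equation}
\log Z_\gamma\leq n^2\Psi(\rho^\gamma,K^\gamma)+Cn.
\label{eq:Psi}
\end{equation}

\emph{Step 2: grouping the cells.} Let $s=4D$. Divide $[-1,1]$ into $\lceil n^{1/s}\rceil$ equal intervals. This divides each of $\Xi$ and $\Xi^2$ into $O(\sqrt n)$ small cubes. On a small cube, a function with bounded derivatives up to order $s$ is within $O(1/n)$ of its Taylor polynomial of degree $s-1$ at the center.

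For each cell, record the following numbers, rounded to multiples of $n^{-2}$:
\begin{itemize}
\item the Taylor coefficients of $K^\gamma$ of degree less than $s$, at the center of each small cube of $\Xi^2$;
\item the moments of $\rho^\gamma$ of degree less than $s$, on each small cube of $\Xi$ and about its center.
\end{itemize}
There are $O(\sqrt n)$ such numbers and they are bounded, so there are at most $\exp(C\sqrt n\log n)$ records. Group the cells by their record, and let $\mathcal{G}$ be the group with the largest total $\sum_\gamma Z_\gamma$. Let $K$ be $K^\gamma$ for one cell of $\mathcal{G}$, and let $\rho$ be the average of $\rho^\gamma$ over $\gamma\in\mathcal{G}$.

For every $\gamma\in\mathcal{G}$, Taylor approximation gives $\sup|K^\gamma-K|=O(1/n)$. It also gives $|\int G\,d\rho^\gamma-\int G\,d\rho|=O(1/n)$ for every $G$ whose derivatives up to order $s$ are $O(1)$. Indeed, this holds with any $\rho^{\gamma'}$, $\gamma'\in\mathcal{G}$, in place of $\rho$, and hence for their average.

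After expanding the square in $R$, we can write $\Psi(\rho,K)$ as the integral of a function of a bounded number of points of $\Xi$, each distributed according to $\rho$. This function has bounded derivatives up to order $s$. It is also Lipschitz in $K$ for the supremum norm. Replacing first $K^\gamma$ by $K$, and then $\rho^\gamma$ by $\rho$ in one variable at a time, we find $\Psi(\rho^\gamma,K^\gamma)=\Psi(\rho,K)+O(1/n)$. Let $W=\sigma(K)$ on $(\Xi,\rho)$. By \eqref{eq:Psi} and the choice of $\mathcal{G}$,
\begin{equation}
\log Z\leq n^2\Phi(W)-n^2R(\rho,K)+\log|\mathcal{G}|+Cn.
\label{eq:group}
\end{equation}

\emph{Step 3: the size of the group.} Under $\rho$, the pair $(p,x)$ takes finitely many values, with $p$ a standard basis vector and $x\in n^{-1/2}\mathbb{Z}^k$. Let $\Lambda$ be its entropy. A cell is determined by its label $(p_i,x_i)_{i\leq n}$. For a uniformly random cell of $\mathcal{G}$, the average over $i$ of the distributions of $(p_i,x_i)$ is the distribution of $(p,x)$ under $\rho$. Subadditivity and concavity of entropy give
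\[
\log|\mathcal{G}|\leq n\Lambda.
\]

Now draw $\xi_1,\dots,\xi_n$ and $A$ from the Latent Space Model $L_W$, and let $(p_i,x_i)$ denote the corresponding coordinates of $\xi_i$. By data processing,
\[
I_n(W)\geq n\Lambda-\Ent\big((p_i,x_i)_{i\leq n}\mid A\big)\geq n\Lambda-n\log k-\sum_i\Ent(x_i\mid A,p_1,\dots,p_n).
\]
Given $\xi_i$, the vectors $A_{ij}p_j$, $j\neq i$, are independent and bounded, with mean $\int W(\xi_i,\xi')p'\,d\rho(\xi')$. Splitting the error into bias and variance gives
\[
\E|x_i-d_A(i)|^2=R(\rho,K)+O(1/n).
\]
The vector $d_A(i)$ is a function of $A$ and $p_1,\dots,p_n$. By Lemma \ref{lem:entropy}, each conditional entropy in the sum is at most $nR(\rho,K)+C$. We conclude that
\[
\log|\mathcal{G}|\leq n\Lambda\leq I_n(W)+n^2R(\rho,K)+Cn.
\]
Substituting this into \eqref{eq:group} cancels the term in $R$, and leaves $\log Z\leq n^2\Phi(W)+I_n(W)+Cn$. By \eqref{eq:latentKL}, $\KL(L_W\Vert P)\leq Cn$.
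\end{proof}

\subsection{Proof of Corollaries \ref{cor:formula} and \ref{cor:dimension}}
\begin{proof}
The left side of \eqref{eq:latentKL2} is nonnegative for every $W$, and it is $O(n)$ for the kernel of Theorem \ref{thm:latent}. This proves Corollary \ref{cor:formula}.

By the Euler--Lagrange equation of \cite[Section 6]{chatterjee2013}, every maximizer $M$ of $\Phi$ satisfies $M(i,j)=\sigma(\Gamma_M(M_i,M_j))$ almost everywhere. This is \eqref{eq:EL} with $p_i=a_i=0$. Lemma \ref{lem:smooth} then gives Corollary \ref{cor:dimension}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:twostar}}
\begin{proof}
In the Negative Two-star Model,
\[
f(A)=\Big(2\beta_1+\frac{2\beta_2}n\Big)\sum_eA_e+\frac{2\beta_2}n\sum_{\{e,g\}\text{ adjacent}}A_eA_g.
\]
Hence $\partial_e\partial_g\hat f=2\beta_2/n$ for adjacent pairs, and Lemma \ref{lem:hessian} gives $\Delta_n\geq c\beta_2^2n$.

Let $W$ be any kernel, let $q=\iint W$, and let $Q$ be the product measure with all edge probabilities equal to $q$. Under $L_W$, every entry has mean $q$, so $\Ent(L_W)\leq\Ent(Q)$. For adjacent pairs, $\E[A_eA_g]=t(S_2,W)\geq q^2$ by Jensen's inequality. Since $\beta_2<0$, it follows that $\F(L_W)\leq\F(Q)$. Therefore $\KL(L_W\Vert P)\geq\KL(Q\Vert P)\geq\Delta_n\geq c\beta_2^2n$.
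\end{proof}

\end{document}
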